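# The Statistical Query Complexity of Linear Second-Order RNNs Is Set by the Gaps between Training Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Rabusseau, Li and Precup showed that a linear second-order recurrent neural network (2-RNN) whose Hankel block of order $L$ has full rank can be learned from $d^{2L+1}$ noiseless Gaussian sequences of each of the lengths $L$, $2L$ and $2L+1$. We determine how far statistical query algorithms can improve this guarantee. For every set $\Lambda$ of lengths up to $2L+1$ that contains these three, the optimal sample size is $d^{\chi(\Lambda)}$ up to polynomial factors, where $\chi(\Lambda)$ is an explicit function of the gaps of $\Lambda$. The exponent is $2L$ for the three original lengths, so their guarantee is essentially optimal in this model. One more length lowers it to $\lceil 4L/3\rceil$, and logarithmically many lower it to its minimum, $L+1$. The lower bound holds for every fixed $d\ge2$, with exact labels and arbitrary queries. Under the learning with errors assumption, we also rule out all polynomial time learners that read only the first $L^{c}$ significant bits of each label, for some $c>0$.

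## 1 Introduction

Linear second-order recurrent neural networks extend weighted automata from strings to sequences of vectors. Rabusseau, Li and Precup [21] gave a consistent learning algorithm for them. It recovers three Hankel tensors from Gaussian input sequences by least squares, and then applies the spectral method. The number of examples it needs is the size of the largest tensor, $d^{2L+1}$. These tensors have low tensor train rank, and the authors left open what guarantees this structure can provide.

In this work, we answer the question for statistical query (SQ) algorithms, which access the data through approximate averages. *The answer depends on the available sequence lengths, and we compute this dependence exactly.* With the three lengths of [21], low rank gives essentially no gain in the worst case. Intermediate lengths can give a square root gain, and no more.

The main difficulty is that labels are exact real numbers and queries can be arbitrary functions of them. Monomials, for instance, are pairwise orthogonal, yet they are easy to learn from the logarithm of the label [1]. More generally, finite families of functions that differ almost everywhere are easy for SQ algorithms [25]. We use a continuous family of recurrences that preserve the norm of the hidden state exactly. We show that each time step divides the variance of *every* query by $d$.

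**Summary of contributions.** We define the exponent $\chi(\Lambda)$ of a set of lengths and state that it *characterizes the SQ sample size* (Section 3). The upper bound comes from a sequence of regressions (Section 4). Our main contribution is the *matching lower bound* (Section 5). It combines a sharp estimate for random norm-preserving tensor trains with an automaton that hides any tensor train in a gap of $\Lambda$. The same automaton gives a conditional lower bound against all efficient algorithms working at finite precision.

**Related work.** The journal version [18] of [21] speeds up the spectral step using the tensor train format. Recovery guarantees for tensor trains such as [20] assume a restricted isometry property, established there for dense measurements. Here the measurements have rank one.

For discrete inputs, automata are hard to learn under the uniform distribution, both for SQ algorithms [14, 12] and under cryptographic assumptions [5]. Furman et al. [11] deduce SQ hardness of tensor networks from that of parities, using one-hot inputs. These results do not cover Gaussian inputs, where a label is a generic linear combination of all entries of a Hankel tensor. For noiseless ReLU networks with Gaussian inputs, Chen et al. [4] avoid the obstruction of [25] by using functions that agree on sets of positive measure. Distinct multilinear functions never do so. Wang et al. [26] show that a curriculum overcomes an SQ lower bound for composing permutations. We know of no earlier superpolynomial lower bound for general queries in the setting of [21].

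Several of our tools are borrowed. Second moment arguments through harmonic analysis appear in [12], and the eigenvalue calculation in Lemma 8 is related to that of Klartag and Regev [16]. The upper bound uses radial isotropic position [24, 7] and Feldman's dyadic mean estimation [9]. The cryptographic reduction follows Goldwasser et al. [13] and the rounding argument of [3]. It is close in spirit to the hardness of cosine neurons [23].

*All proofs are in the appendix.*

## 2 Preliminaries

The input dimension $d\ge2$ is fixed, outputs are scalar, and constants may depend on $d$. For an input $x_t\in\mathbb R^d$ we write $u_t=x_t/\|x_t\|$. Spheres carry their uniform probability measures. We often use the elementary bound
$$\mathbb P(|\langle u,v\rangle|\le s)\le s\sqrt d\qquad(u\text{ uniform on }\mathbb S^{d-1},\ \|v\|=1).\tag{1}$$

**Linear 2-RNNs and Hankel tensors.** A linear 2-RNN with $n$ hidden units computes
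$$f(x_1,\dots,x_k)=\alpha^\top A(x_1)\cdots A(x_k)\,\omega,\qquad A(x)=\sum_{i=1}^d x_iA_i,$$
where $\alpha,\omega\in\mathbb R^n$ and $A_i\in\mathbb R^{n\times n}$. We also view it as a weighted automaton on the alphabet $[d]$, and write $A_\pi$ for the matrix of a word $\pi$.

The Hankel tensor $\mathcal H^{(k)}\in(\mathbb R^d)^{\otimes k}$ is the multilinear form computed on sequences of length $k$. Let $P_i$ have rows $\alpha^\top A_\pi$ for $\pi\in[d]^i$, and let $S_j$ have columns $A_\pi\omega$ for $\pi\in[d]^j$. Then $H_{i,j}=P_iS_j$ is a reshaping of $\mathcal H^{(i+j)}$.

The network is *$L$-complete* if $H_{L,L}$ has rank $n$. This is the hypothesis of [21, Theorems 3 and 4]. Under it, $f$ is recovered by linear algebra from $\mathcal H^{(L)}$, $\mathcal H^{(2L)}$ and $\mathcal H^{(2L+1)}$. For $\beta\ge1$, let $\mathcal C(n,L,\beta)$ be the class of $L$-complete networks with at most $n$ units, all weights in $[-1,1]$, and all nonzero singular values of $H_{L,L}$ at least $1/\beta$.

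**Tensor trains.** A *train* of length $\ell$ and rank $r$ is a form $g=G_1(x_1)\cdots G_\ell(x_\ell)$. Its cores $G_t$ are linear matrix-valued maps of sizes $1\times r,\ r\times r,\dots,r\times r,\ r\times1$. Its weights are the entries of the matrices $G_t(e_i)$.

**Statistical queries.** Let $\Lambda$ be the set of available lengths. A query consists of a length $k\in\Lambda$ and a Borel function $\phi:(\mathbb R^d)^k\times\mathbb R\to[0,1]$. Its mean is $\mu=\mathbb E\,\phi(x,f(x))$, where $x$ is standard Gaussian. The oracle $\mathrm{VSTAT}(N)$ of [10] may return any number within
$$\max\{1/N,\ \sqrt{\mu(1-\mu)/N}\}$$
of $\mu$. The parameter $N$ plays the role of the sample size. Algorithms may be adaptive, randomized and computationally unbounded.

## 3 The Exponent of a Set of Lengths

We call $\Lambda$ *admissible* if $\{L,2L,2L+1\}\subseteq\Lambda\subseteq[2L+1]$. A *gap* is a pair $a<b$ of consecutive elements of $\Lambda$ with $a\ge L$. Define
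$$\chi(\Lambda)=\max_{\text{gaps }(a,b)}\big(b-2(a-L)\big).$$
We always have $L+1\le\chi(\Lambda)\le2L$. Our main result is the following.

**Theorem 1.** *For all $d\ge2$ and $C\ge3$ there is a constant $K$ such that the following holds for all large $L$, all admissible $\Lambda$, and the class $\mathcal C(L^5,L,2^{2L^4})$.*

*(i) With at most $d^{3L}$ queries to $\mathrm{VSTAT}(L^Kd^{\chi(\Lambda)})$, one can recover $\mathcal H^{(L)}$, $\mathcal H^{(2L)}$ and $\mathcal H^{(2L+1)}$ within Frobenius error $2^{-L}$, for every target in the class.*

*(ii) No algorithm making at most $d^{CL}$ queries to $\mathrm{VSTAT}(L^{-K}d^{\chi(\Lambda)})$ recovers $\mathcal H^{(2L+1)}$ within Frobenius error $1$, with probability at least $1/2$, for every target in the class.*

The theorem also tells us which lengths to collect. Write the lengths that are at least $L$ as $L+j_i$, with $0=j_0<j_1<\cdots$. Then $\chi\le L+s$ if and only if $j_{i+1}\le2j_i+s$ for all $i$. The fastest growth this allows is $j_i=(2^i-1)s$, which gives the following optimal exponents.

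| Lengths added to $\{L,2L,2L+1\}$ | Smallest possible $\chi$ |
|---|---|
| none | $2L$ |
| one | $\lceil4L/3\rceil$ |
| at most $k$ | $L+\lceil L/(2^{k+1}-1)\rceil$ |
| $\lfloor\log_2L\rfloor$ or more | $L+1$ |

## 4 Learning from Intermediate Lengths

We first explain where the formula comes from. Let $(a,b)$ be a gap and put $j=a-L$. Completeness makes $P_L$ injective and $S_L$ surjective. Hence the column space $V_j$ of $H_{j,L}$ is that of $P_j$, and the row space $W_j$ of $H_{L,j}$ is that of $S_j$. Both spaces can be read from $\mathcal H^{(a)}$, and
$$\mathcal H^{(b)}\in V_j\otimes(\mathbb R^d)^{\otimes(b-2j)}\otimes W_j.\tag{2}$$
This space has dimension at most $n^2d^{\,b-2j}$.

**Algorithm 1.**

1. Recover $\mathcal H^{(L)}$ by linear regression.
2. For each gap $(a,b)$ in increasing order, compute $V_j$ and $W_j$ from $\mathcal H^{(a)}$. Then recover $\mathcal H^{(b)}$ by linear regression over the space (2).

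**Theorem 2.** *Let $\Lambda$ be admissible and $D=n^2d^{\chi(\Lambda)}$.*

*(a) For an $L$-complete target with $n$ units, Algorithm 1 is exact with probability one, given $D$ Gaussian examples of each length in $\Lambda$.*

*(b) For a target in $\mathcal C(n,L,\beta)$ and $0<\eta<1$, the same tensors can be recovered within error $\eta$ using $D\cdot\mathrm{poly}(L,\log(2n\beta/\eta))$ queries to $\mathrm{VSTAT}(O(D\log D))$.*

The conditioning and the accuracy affect only the number of queries, and not the sample size.

## 5 Hard Linear 2-RNNs

### 5.1 Norm-preserving tensor trains

Let $r\ge6$ be a multiple of $2^{\lceil d/2\rceil}$. By the Hurwitz–Radon theorem [22], there is a linear map $\gamma:\mathbb R^d\to\mathbb R^{r\times r}$ such that
$$\gamma(x)^\top\gamma(x)=\|x\|^2I.\tag{3}$$
Draw $h_0$ uniformly from $\mathbb S^{r-1}$ and $Q_1,\dots,Q_\ell$ uniformly from $SO(r)$, all independently. The *random orthogonal train* is
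$$h_t=Q_t\gamma(u_t)h_{t-1},\qquad g(u_1,\dots,u_\ell)=\langle e_1,h_\ell\rangle.\tag{4}$$
It has rank $r$ and weights in $[-1,1]$. The state $h_\ell$ is a deterministic function of the inputs. Nevertheless, a fixed test can hardly distinguish it from an independent uniform vector.

**Theorem 3.** *Let $\psi$ be a bounded Borel function on $(\mathbb S^{d-1})^\ell\times\mathbb S^{r-1}$ with $\mathbb E_h\psi(u,h)=0$ for every $u$. Let $Z=\mathbb E_u\psi(u,h_\ell(u))$. Over the choice of the train,*
$$\mathbb EZ^2\le d^{-\ell}\|\psi\|_2^2.$$
*Moreover, for every $C>0$ there is $K=K(d,C)$ such that*
$$\mathbb P\Big(Z^2>r^Ke^{K\ell/\sqrt r}\,d^{-\ell}\|\psi\|_2^2\Big)\le2d^{-C\ell}.$$

The first inequality will bound the product of the sample size and the number of queries. The second will bound the sample size alone.

### 5.2 Hiding a train in a gap

A train can be run by a layered automaton, but that automaton is not $L$-complete. Completeness forces every hidden unit to be both reached and observed by words of length exactly $L$. Shortcuts that achieve this could reveal the cores on short sequences. The next theorem shows that they can be arranged to reveal nothing up to the lower end of a gap.

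Fix a gap $(a,b)$ attaining $\chi=\chi(\Lambda)$, and a rank $2\le r\le2L^2$. Put
$$\lambda=\lceil\log_d(4rL)\rceil,\qquad p=a-L+\lambda+2,\qquad\ell=b-2p=\chi-2\lambda-4.\tag{5}$$
Then $d^\ell\ge d^{\chi}/(16d^6r^2L^2)$, and $\ell>L/2$ for large $L$. The train will read the positions $I=\{p+1,\dots,p+\ell\}$. For a sequence of length $k$, with $b\le k\le2L+1$, let
$$w(x)=\prod_{t\in I}\|x_t\|\prod_{t\in[k]\setminus I}x_{t,2}.$$
Call $x$ *regular* if $|u_{t,2}|\ge2^{-L^2}$ for all $t$. By (1), a Gaussian sequence is regular except with probability $O(L2^{-L^2})$.

**Theorem 4.** *Let $L$ be large. For every train $g$ of length $\ell$ and rank $r$ with weights in $[-1,1]$, there is a network $f_g\in\mathcal C(4rL^2,L,2^{2L^4})$ with the following properties.*

*(a) On sequences of length at most $a$, $f_g$ does not depend on $g$.*

*(b) On sequences of length $b\le k\le2L+1$, $f_g(x)$ is an affine function of the last core of $g$. For regular $x$,*
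$$|f_g(x)/w(x)-g(u_I)|\le2^{-L^3}.$$

*Apart from the weights of $g$, the network uses only the weights $0$, $1$ and $2^{-L^4}$.*

### 5.3 The lower bound

Combining the two constructions shows that even the sign of the output cannot be predicted.

**Theorem 5.** *For all $d\ge2$ and $C>0$ there is $K$ such that the following holds for large $L$. Let $\Lambda$ be admissible, let $6\le r\le2L^2$ be a multiple of $2^{\lceil d/2\rceil}$, and let $\ell$ be as in (5). Let the target be $f_g$, where $g$ is the random orthogonal train.*

*For each $N\ge1$ there is a $\mathrm{VSTAT}(N)$ oracle with the following property. If an algorithm makes $q$ queries and returns a predictor of $\operatorname{sign}f_g(x)$ on Gaussian sequences of length $2L+1$, then its accuracy exceeds $1/2+N^{-1/2}$ with probability*

*(a) at most $9(q+1)Nd^{-\ell}$;*

*(b) at most $d^{-L}$, provided that $q\le d^{CL}$ and $N\le r^{-K}e^{-KL/\sqrt r}d^\ell$.*

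With constant $r$, the target has $O(L^2)$ units, and (a) gives $qN=\Omega(d^\chi/L^2)$. With $r\approx L^2$, part (b) gives Theorem 1(ii).

The small weight $2^{-L^4}$ serves only to make the network $L$-complete. The appendix of [21] also allows prefixes and suffixes of length *at most* $L$. In that setting the layered automaton of (4), with $\ell=L$, is already a valid target. The proof of Theorem 5 applies to it without any small weight. Its outputs vanish at all other lengths, so the bound holds even if the learner sees the output at every time step.

### 5.4 Beyond statistical queries

Fix $0<\vartheta<1$. In dimension $\kappa$, put $Q=3^{\lceil\kappa^\vartheta\rceil}$ and $\sigma=2^{-\kappa^\vartheta}$. The *learning with errors* (LWE) assumption concerns samples
$$(\mathbf a,\ \langle\mathbf a,\mathbf z\rangle/Q+e\bmod1).$$
Here $\mathbf z\in\mathbb Z_Q^\kappa$ is a uniform secret, and each sample has a fresh uniform $\mathbf a\in\mathbb Z_Q^\kappa$ and a fresh $e\sim\mathcal N(0,\sigma^2)$. The assumption is that no polynomial time algorithm distinguishes these samples from uniform ones with non-negligible advantage. It follows from the quantum hardness of approximating standard lattice problems within subexponential factors [19].

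**Theorem 6.** *Assume LWE for some $\vartheta$, and let $d=2$. There are a precision $B=L^{\Omega(1)}$ and a distribution on $L$-complete networks, with at most $8L^2$ units and weights in $\{0,\pm1,2^{-L^4}\}$, for which the following holds. Suppose a polynomial time algorithm receives Gaussian sequences of length $2L+1$, with the outputs on all prefixes rounded to $B$ significant bits. Then it has only negligible advantage in predicting the sign of the output on a fresh sequence of length $2L+1$.*

## 6 Conclusion and Future Directions

We determined the SQ sample size of learning $L$-complete linear 2-RNNs, up to polynomial factors, for every admissible set of lengths. Three questions remain.

First, our hard networks have at least $2^{d/2}$ units, because of (3). This is a constant for fixed $d$, but we do not know the right base of the exponential when $d$ grows and $n$ is polynomial in $d$.

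Second, Theorem 1 is not an information-theoretic bound. Algorithms outside the SQ model can need fewer examples, as happens in tensor PCA [6]. In particular, we do not bound the number of examples needed by nuclear norm minimization.

Third, Theorem 6 needs rounded labels. We have not proved hardness against all efficient algorithms when labels have unlimited precision.

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 2

For (a), each regression space is determined by the target and has dimension at most $D$. A nonzero multilinear form vanishes on a null set. So, almost surely, each new example lowers the dimension of the subspace of forms vanishing on all examples so far, until that subspace is zero. Each regression therefore has a unique solution, which is the true tensor by (2).

For (b), we need a stable regression procedure.

**Lemma 7.** *Let $W\subseteq(\mathbb R^d)^{\otimes k}$ be a known subspace of dimension $m\ge2$. Suppose that $\|\mathcal H^{(k)}\|_F\le R_0$ and that $\mathcal H^{(k)}$ is within $\eta$ of $W$. Then $O(m\log m\,\log(2+R_0/\eta))$ queries to $\mathrm{VSTAT}(O(m\log m))$ recover $\mathcal H^{(k)}$ within $9\sqrt m\,(256mkd)^k\eta$.*

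*Proof.* **Estimating a mean.** Let $\varphi$ take values in $[-1,1]$. We claim that $2J$ queries estimate its mean within
$$6\sqrt{J\,\mathbb E\varphi^2/N}+2^{-J}.\tag{6}$$
Split its positive and negative parts into pieces $\varphi_{\pm,i}$ with values in $\{0\}\cup(2^{-i-1},2^{-i}]$, for $0\le i<J$. The remainder is at most $2^{-J}$ in absolute value.

Query $2^i\varphi_{\pm,i}$, whose mean satisfies $\mu\le2\cdot4^i\,\mathbb E\varphi_{\pm,i}^2$. Replace the answer by zero if it is at most $2/N$. If $\mu<1/N$, the answer is replaced and the error is $\mu\le\sqrt{\mu/N}$. Otherwise the error is at most $2/N+\sqrt{\mu/N}\le3\sqrt{\mu/N}$. Rescaling, summing and applying Cauchy–Schwarz gives (6).

**Choosing a basis.** If a random vector in $\mathbb R^m$ gives probability zero to every proper subspace, then after an invertible linear map its direction has second moment $I/m$ [24, 7]. So $W$ has a basis $\Phi_1,\dots,\Phi_m$ for which $z=\Phi(u)/\|\Phi(u)\|$ satisfies $\mathbb Ezz^\top=I/m$. Write $\Phi_c=\sum_ic_i\Phi_i$, and scale the basis so that $\max_{\|c\|=1}\|\Phi_c\|_F=1$.

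Put $\delta=1/(256m)$ and $\theta=(\delta/(kd))^k$. Contracting one mode of a tensor with $u_t$ multiplies its Frobenius norm by at least $|\langle u_t,v\rangle|/\sqrt d$, where $v$ is a top singular vector of that mode. By (1), this factor is below $\delta/(kd)$ with probability at most $\delta/k$. Applying this $k$ times to the maximizing $\Phi_c$ gives
$$\mathbb P(\|\Phi(u)\|<\theta)\le\delta.$$
Hence every $c$ satisfies
$$\|c\|^2/m=\mathbb E\langle c,z\rangle^2\le\delta\|c\|^2+\|\Phi_c\|_F^2/\theta^2.$$
In particular, the projection $\Phi_{c^*}$ of $\mathcal H^{(k)}$ on $W$ has $\|c^*\|\le\sqrt{2m}\,R_0/\theta$.

**Halving the error.** Suppose that $\|c^*-c\|\le R$, where $R\ge8\sqrt m\,\eta/\theta$. The value $\mathcal H^{(k)}(u)$ is the label divided by $\prod_t\|x_t\|$, so queries may use it. Let $\zeta$ be the residual $(\mathcal H^{(k)}(u)-\Phi_c(u))/\|\Phi(u)\|$, clipped to $[-R,R]$. Then
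$$|\zeta-\langle c^*-c,z\rangle|\le\min\{2R,\ \eta/\|\Phi(u)\|\}.$$
The right side has $L^2$ norm at most $2R\sqrt\delta+\eta/\theta\le R/(4\sqrt m)$. The functions $\sqrt m\,z_i$ are orthonormal, so
$$\|m\,\mathbb E[z\zeta]-(c^*-c)\|\le R/4,\qquad\mathbb E\zeta^2\le2R^2/m.$$
Apply (6) to each $z_i\zeta/R$, with $J=\lceil\log_2(8m^{3/2})\rceil$ and $N\ge4608Jm$. This estimates $m\,\mathbb E[z\zeta]$ within
$$mR\big(6\sqrt{2J/(mN)}+\sqrt m\,2^{-J}\big)\le R/4.$$
Adding the estimate to $c$ halves $R$.

Start from $c=0$ and stop when $R<8\sqrt m\,\eta/\theta$. The final tensor error is at most $R+\eta\le9\sqrt m\,\eta/\theta$. ∎

We now prove (b). Put $\Gamma=\beta(nd)^{3L+3}$. We have $\|P_i\|_F,\|S_i\|_F\le(nd)^{i+1}$ and $\|P_L^\dagger\|\le\beta\|S_L\|$. Therefore, for a gap $(a,b)$ with $j=a-L$,
$$H_{b-j,j}=(P_{b-j}P_L^\dagger)H_{L,j},\qquad\|P_{b-j}P_L^\dagger\|\le\Gamma.$$
The symmetric statement holds for $H_{j,b-j}$. All the Hankel tensors involved have norm at most $\Gamma$.

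Suppose $\mathcal H^{(a)}$ is known within $\eta'$. Let $\Pi$ project on the top $\min(n,d^j)$ right singular vectors of the estimate of $H_{L,j}$. Since $H_{L,j}$ has rank at most $n$, the Eckart–Young theorem [8] gives $\|H_{L,j}(I-\Pi)\|_F\le2\eta'$. Hence $\|H_{b-j,j}(I-\Pi)\|_F\le2\Gamma\eta'$.

Treating the prefixes in the same way places $\mathcal H^{(b)}$ within $4\Gamma\eta'$ of a known subspace of dimension at most $D$. By Lemma 7, crossing one gap multiplies the error by at most $\Gamma(LD)^{O(L)}$. There are at most $L+1$ gaps. For $\mathcal H^{(L)}$ we apply Lemma 7 to the whole space, with any desired accuracy. The logarithm of the required initial accuracy is polynomial in $L$ and $\log(2n\beta/\eta)$, which proves (b). ∎

### A.2 Proof of Theorem 3

Let $\mathcal Y_m$ be the space of spherical harmonics of degree $m$ on $\mathbb S^{r-1}$. Let $R_m$ be the corresponding Gegenbauer polynomial, normalized by $R_m(1)=1$. We use standard facts about these objects from [2].

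**Lemma 8.** *Let $\tau_m$ be the norm of the operator on $L^2(\mathbb S^{d-1})$ with kernel $R_m(\langle u,u'\rangle)$. Then $\tau_m\le1/d$ for all $m\ge1$. Moreover, $\tau_m\to0$ as $m\to\infty$, uniformly in $r$.*

*Proof.* Since $r\ge d$, the kernel is a restriction of a positive semidefinite kernel on $\mathbb S^{r-1}$. Its trace is $R_m(1)=1$. By rotation invariance, the operator is a scalar on each space of harmonics on $\mathbb S^{d-1}$. The spaces of positive degree have dimension at least $d$, so their eigenvalues are at most $1/d$.

The eigenvalue on constants is $\mathbb ER_m(\rho)$, where $\rho$ is a coordinate of a uniform point of $\mathbb S^{d-1}$. It vanishes for odd $m$. For $m=2i$, with $(x)_j$ denoting the rising factorial,
$$R_{2i}(\rho)={}_2F_1\big(-i,\ i+\tfrac r2-1;\ \tfrac{r-1}2;\ 1-\rho^2\big),\qquad\mathbb E(1-\rho^2)^j=\frac{(\frac{d-1}2)_j}{(\frac d2)_j}.$$
Taking expectations term by term gives a balanced series, which the Pfaff–Saalschütz identity evaluates:
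$$\mathbb ER_{2i}(\rho)={}_3F_2\big(-i,\ i+\tfrac r2-1,\ \tfrac{d-1}2;\ \tfrac{r-1}2,\ \tfrac d2;\ 1\big)=\frac{(\frac12)_i\,(\frac{r-d}2)_i}{(\frac d2)_i\,(\frac{r-1}2)_i}\le\frac1d.$$

For the second claim we use Laplace's formula $R_m(\rho)=\mathbb E_\xi(\rho+\mathrm i\,\xi\sqrt{1-\rho^2})^m$, where $\xi$ is a coordinate of a uniform point of $\mathbb S^{r-2}$. Schur's test gives
$$\tau_m\le\mathbb E|R_m(\rho)|\le\mathbb E\big(\rho^2+\xi^2(1-\rho^2)\big)^{m/2}.$$
The variable $\xi^2$ is stochastically dominated by the squared coordinate of a uniform point of the circle. After this replacement the bound is independent of $r$, and it tends to zero by dominated convergence. ∎

**The second moment.** Put $\psi_\ell=\psi$ and
$$\psi_{t-1}(u_{<t},h)=\mathbb E_u\,\psi_t(u_{<t},u,Q_t\gamma(u)h).$$
Then $Z=\psi_0(h_0)$, and $\psi_t$ depends only on $Q_{t+1},\dots,Q_\ell$. Each $Q_t\gamma(u)$ is orthogonal, so the recursion preserves the harmonic degree in $h$. Write $\psi_t^m$ for the component of degree $m$. By assumption, $\psi_t^0=0$.

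Fix $u,u'$. Polarizing (3) gives $\langle\gamma(u)h,\gamma(u')h\rangle=\langle u,u'\rangle$. Hence $Q_t\gamma(u)h$ and $Q_t\gamma(u')h$ form a uniformly random pair of unit vectors with this inner product. Expanding the square and applying the Funk–Hecke formula gives
$$\begin{aligned}\mathbb E_{Q_t}\|\psi_{t-1}\|_2^2&=\sum_{m\ge1}\mathbb E_{u_{<t},u,u'}\,R_m(\langle u,u'\rangle)\,\big\langle\psi_t^m(u_{<t},u,\cdot),\psi_t^m(u_{<t},u',\cdot)\big\rangle\\&\le\sum_{m\ge1}\tau_m\|\psi_t^m\|_2^2.\end{aligned}\tag{7}$$
By Lemma 8, this is at most $\|\psi_t\|_2^2/d$. Since $h_0$ is uniform and independent of the rotations, $\mathbb EZ^2=\mathbb E\|\psi_0\|_2^2\le d^{-\ell}\|\psi\|_2^2$.

**The tail bound.** Assume $\|\psi\|_2=1$. Choose $M=M(d,C)$ such that $\tau_m\le d^{-C-1}$ for all $m>M$. Split $\psi$ into its parts of degree at most $M$ and greater than $M$, both of which are bounded. Write $Z=Z_{\rm lo}+Z_{\rm hi}$ accordingly.

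By (7), $\mathbb EZ_{\rm hi}^2\le d^{-(C+1)\ell}$. Thus $Z_{\rm hi}^2\le d^{-\ell}$ except with probability $d^{-C\ell}$.

Now run the recursion on the low degree part. Condition on $\psi_t\ne0$ and let $F(Q_t)=\|\psi_{t-1}\|_2/\|\psi_t\|_2$. By (7), $\mathbb EF\le d^{-1/2}$.

The action of $Q$ on $\mathcal Y_m$ is isometric to a subrepresentation of $Q^{\otimes m}$, and $\|Q^{\otimes m}-Q'^{\otimes m}\|\le m\|Q-Q'\|$ in operator norm. By Jensen's inequality, $F$ is therefore $M$-Lipschitz for the Frobenius distance. Concentration on $SO(r)$ [17, Theorem 5.17], in its moment generating form, gives
$$\mathbb Ee^{s(F-\mathbb EF)}\le e^{cs^2M^2/r}$$
for an absolute constant $c$. Using $y\le e^{y-1}$, we obtain
$$\mathbb E(\sqrt d\,F)^{\sqrt r}\le\mathbb Ee^{\sqrt{rd}\,(F-\mathbb EF)}\le e^{cdM^2}.$$
Iterating over $t$ gives $\mathbb E(d^{\ell/2}\|\psi_0\|_2)^{\sqrt r}\le e^{cdM^2\ell}$. By Markov's inequality, except with probability $d^{-C\ell}$,
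$$\|\psi_0\|_2\le d^{-\ell/2}\exp\big((cdM^2+C\ln d)\,\ell/\sqrt r\big).$$
Finally, $\psi_0$ lies in $\mathcal Y_1\oplus\cdots\oplus\mathcal Y_M$, which has dimension at most $(r+1)^M$. The addition formula gives $|Z_{\rm lo}|\le\|\psi_0\|_\infty\le(r+1)^{M/2}\|\psi_0\|_2$. Adding the two parts proves the theorem. ∎

### A.3 Proof of Theorem 4

Assume $L\ge4\lambda+8$, which holds for large $L$. Since $2(a-L)=b-\chi\le L$, we have
$$p\le L-\lambda-2.\tag{8}$$
Put $\epsilon=2^{-L^4}$. We describe the network as an automaton. Edges have weight $1$ unless stated otherwise, and unspecified initial and final weights are zero.

**The main track.** This part has layers $0,\dots,b$. The layers strictly between $p$ and $p+\ell$ have $r$ states, and the others have one.

For $t\in I$, layer $t-1$ is joined to layer $t$ by the core $G_{t-p}$. We call these edges *secret*. For $t\notin I$, the two layers are joined by one edge labelled $2$. The first state has initial weight $1$. The last state has final weight $1$ and a loop labelled $2$.

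There are at most $4rL\le d^\lambda$ main states. Give each main state $v$ a distinct address $\operatorname{ad}(v)\in[d]^\lambda$.

**The side track.** Add a state $\mathsf{in}$ with initial weight $\epsilon$ and a state $\mathsf{out}$ with final weight $1$. Each has a loop labelled $1$.

Let $s=L-2\lambda-3\ge2$. For each main state $v$, add a path from $\mathsf{in}$ to $\mathsf{out}$ of length $L-1$, labelled
$$2\ \operatorname{ad}(v)\ 1^s\ \operatorname{ad}(v)\ 2.$$
Merge these paths along common prefixes in their first $\lambda+1$ edges, and along common suffixes in their last $\lambda+1$ edges. The states $v_0,\dots,v_s$ along the block $1^s$ belong only to the path of $v$.

Finally, add two edges labelled $2$ for each $v$: an edge $v_{s-1}\to v$ of weight $1$, and an edge $v\to v_1$ of weight $\epsilon$. The total number of states is $n\le4rL^2$.

**Completeness.** Each side state has at most one outgoing edge and at most one incoming edge with any given label.

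Every state $z$ can be reached from $\mathsf{in}$ in at most $L-1$ steps, visiting only side states before $z$. Pad the label of such a path with leading $1$'s to a word $\pi_z$ of length $L$. This word begins with $1$, and the first main state has no outgoing edge labelled $1$. Hence
$$\alpha^\top A_{\pi_z}=\epsilon\,e_z^\top.$$
Symmetrically, every state $z$ reaches $\mathsf{out}$ through side states in at most $L-1$ steps, and the last main state has no incoming edge labelled $1$. Padding with trailing $1$'s gives a word $\pi'_z$ of length $L$ with
$$A_{\pi'_z}\omega\in\{e_z,\ \epsilon\,e_z\}.$$
So $H_{L,L}$ contains an $n\times n$ diagonal submatrix with diagonal entries at least $\epsilon^2$. Its rank is $n$, and its $n$th singular value is at least $\epsilon^2=2^{-2L^4}$.

**Short sequences.** A path that leaves the main track at $v$ can return to it only at $v$. Consider a path from an initial state to a final state that uses a secret edge. If it starts and ends on the main track, it crosses all layers and has length at least $b>a$.

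Otherwise it starts at $\mathsf{in}$ or ends at $\mathsf{out}$. The distance from $\mathsf{in}$ to the main track is $L-\lambda-2$, and so is the distance from the main track to $\mathsf{out}$. By (8), the path therefore has at least $p$ edges on each side of the secret edge, and at least $L-\lambda-2$ edges on one side. Its length exceeds $p+L-\lambda-2=a$. This proves (a).

**Long sequences.** No path uses the last core twice, which gives the affine dependence. The paths contained in the main track contribute exactly $w(x)g(u_I)$.

Every other path carries a factor $\epsilon$. There are at most $n^{k+1}d^k$ labelled paths, and all weights lie in $[-1,1]$. For regular $x$, the error is therefore at most
$$\epsilon\,n^{k+1}d^k\,2^{kL^2}=2^{-L^4+O(L^3)}\le2^{-L^3}.\qquad∎$$

### A.4 Proof of Theorem 5

For a query $\phi$ of length $k\ge b$, write
$$\mu=\mathbb E_x\phi(x,f_g(x)),\qquad\mu^\circ=\mathbb E_x\phi(x,f^\circ(x)),\qquad f^\circ(x)=w(x)g(u_I).$$
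Queries need not be continuous, so Theorem 4(b) alone does not make $\mu$ and $\mu^\circ$ close. We also need the randomness of the last core.

**Lemma 9.** *For large $L$, every such query satisfies $\mathbb E_g(\mu-\mu^\circ)^2\le2^{-L^2/2}$.*

*Proof.* Let $x,x'$ be independent Gaussian sequences. Each of $\mathbb E\mu^2$, $\mathbb E\mu\mu^\circ$ and $\mathbb E(\mu^\circ)^2$ is the mean of $\phi(x,y)\phi(x',y')$, where each label comes from $f_g$ or from $f^\circ$. It suffices to show that the three laws of $(x,x',y,y')$ are within $O(L2^{-L^2})$ in total variation.

Condition on $x,x',h_0,Q_1,\dots,Q_{\ell-1}$. The labels then depend only on the uniform unit vector $\nu=Q_\ell^\top e_1$. We have
$$f^\circ(x)/w(x)=\langle\nu,v^\circ\rangle,\qquad v^\circ=\gamma(u_{p+\ell})h_{\ell-1}.$$
By Theorem 4(b), $f_g(x)/w(x)=\langle\nu,v\rangle+c$ for some $v$ and $c$. The error bound there holds for every unit $\nu$, so $\|v-v^\circ\|+|c|\le2^{-L^3}$ for regular $x$. Define $v'^\circ,v',c'$ in the same way from $x'$.

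The map $V:u\mapsto\gamma(u)h_{\ell-1}$ is a linear isometry. Choose a unit vector $e\in\mathbb R^d$ orthogonal to $V^\top v'^\circ$. The Gram determinant of $v^\circ,v'^\circ$ is
$$1-\langle u_{p+\ell},V^\top v'^\circ\rangle^2\ge\langle u_{p+\ell},e\rangle^2.$$
The vector $e$ is independent of $u_{p+\ell}$. By (1), outside an event of probability $O(L2^{-L^2})$, both sequences are regular and this determinant is at least $2^{-2L^2}$.

For two vectors with invertible Gram matrix $G$, their inner products with $\nu$, shifted by $\mathbf c\in\mathbb R^2$, have density
$$\mathbf y\mapsto\frac{r-2}{2\pi\sqrt{\det G}}\Big(1-(\mathbf y-\mathbf c)^\top G^{-1}(\mathbf y-\mathbf c)\Big)_+^{(r-4)/2}.$$
For our three laws, the parameters $(G,\mathbf c)$ differ by $O(2^{-L^3})$. On the segments joining them, $\det G\ge2^{-2L^2-1}$ and the density is supported in the disc of radius $3$. Since $r\ge6$, the density is Lipschitz in $(G,\mathbf c)$ on these segments, with constant $(r2^{L^2})^{O(1)}$. The conditional laws are therefore within $2^{-L^3+O(L^2)}$ in total variation. ∎

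**The oracle.** We define a default answer $\bar\mu$ to each query, independent of $g$. For a length $k\le a$, it is the true mean, which does not depend on $g$ by Theorem 4(a). Every other length in $\Lambda$ is at least $b$. For these, put
$$\tilde\phi(u,h)=\mathbb E\big[\phi(x,w(x)\langle e_1,h\rangle)\,\big|\,u_I=u\big],\qquad\bar\mu=\mathbb E_{u,h}\tilde\phi.$$
The oracle returns $\bar\mu$ whenever this is a legal answer, and $\mu$ otherwise.

Apply Theorem 3 to $\psi=\tilde\phi-\mathbb E_h\tilde\phi$. Then
$$Z=\mu^\circ-\bar\mu,\qquad\|\psi\|_2^2\le\operatorname{Var}\tilde\phi\le\bar\mu(1-\bar\mu).$$
Suppose $\bar\mu$ is illegal, and let $\Delta=|\mu-\bar\mu|$. Then $\Delta>1/N$ and $N\Delta^2>\mu(1-\mu)$, so
$$\|\psi\|_2^2\le\mu(1-\mu)+\Delta<2N\Delta^2.$$
Either $|\mu-\mu^\circ|>1/(2N)$, or $|Z|\ge\Delta/2$. By Lemma 9,
$$\mathbb P_g(\bar\mu\text{ is illegal})\le4N^2\,2^{-L^2/2}+\mathbb P_g\big(Z^2>\|\psi\|_2^2/(8N)\big).\tag{9}$$

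**Adaptive algorithms.** Fix the random bits of the algorithm and run it on the default answers. This produces $q$ queries and a predictor, none of which depend on $g$.

Add one more query, the indicator that the predictor agrees with the sign of the label at length $2L+1$. Its default answer is $1/2$. If all $q+1$ default answers are legal, the actual run returns this predictor, and its accuracy is at most $1/2+N^{-1/2}$. It remains to sum (9) over these queries.

We may assume $N\le d^\ell$, since otherwise both claims are vacuous. The first term of (9) is then at most $2^{-L^2/3}$ for large $L$.

For (a), the second moment bound of Theorem 3 bounds the second term by $8Nd^{-\ell}$. So (9) is at most $9Nd^{-\ell}$.

For (b), use the tail bound of Theorem 3 with $2C+4$ in place of $C$. Recall that $L/2<\ell\le2L$. For a suitable $K$, the hypothesis on $N$ makes the second term of (9) at most $2d^{-(C+2)L}$. The sum over at most $d^{CL}+1$ queries is at most $d^{-L}$. ∎

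### A.5 Proof of Theorem 1

Part (i) is Theorem 2(b), since $\chi\le2L$.

For (ii), choose a multiple $r$ of $2^{\lceil d/2\rceil}$ in $[L^2,2L^2]$. The targets of Theorem 5 then have at most $8L^4\le L^5$ units. For a suitable $K$, the value $N=L^{-K}d^\chi$ satisfies the hypothesis of Theorem 5(b), and it tends to infinity.

Suppose an estimate of $\mathcal H^{(2L+1)}$ has error at most $1$. Let $\hat g$ be its slice with every index outside $I$ equal to $2$. The same slice of $\mathcal H^{(2L+1)}$ differs from $g$ by at most $\epsilon n^{2L+2}$ in each entry. So $\|\hat g-g\|_F\le2$, and
$$\mathbb E_u(\hat g(u)-g(u))^2\le4d^{-\ell}.$$
Over the choice of $g$ and $u$, the value $g(u)$ is a coordinate of a uniform point of $\mathbb S^{r-1}$. By (1), $\mathbb P(|g(u)|\le d^{-\ell/4})\le\sqrt r\,d^{-\ell/4}=o(1)$.

Markov's inequality and Theorem 4(b) now show that, for all but an $o(1)$ fraction of the targets, any such estimate gives a predictor $\operatorname{sign}(w(x)\hat g(u_I))$ of accuracy $1-o(1)$. By Theorem 5(b), the algorithm therefore succeeds with probability $o(1)$ on a random target. ∎

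### A.6 Proof of Theorem 6

Apply Theorem 4 with $\Lambda=[2L+1]$, $(a,b)=(L,L+1)$ and $r=2$. For a uniform $\mathbf s\in\{\pm1\}^\ell$, let $g$ be the top left entry of
$$\prod_{t=1}^\ell\begin{pmatrix}x_{t,1}&s_tx_{t,2}\\-s_tx_{t,2}&x_{t,1}\end{pmatrix}.$$
If the inputs in $I$ have polar angles $2\pi\theta_1,\dots,2\pi\theta_\ell$, then $\theta$ is uniform on $(\mathbb R/\mathbb Z)^\ell$ and $g(u_I)=\cos2\pi\langle\mathbf s,\theta\rangle$.

Let $\kappa$ be the largest integer with $\kappa(\log_2Q+2)\le\ell$, and put $B=\lfloor\kappa^\vartheta/10\rfloor$. Both are $L^{\Omega(1)}$. As usual, the reduction generates real numbers to whatever polynomial precision the learner reads.

**Rounding absorbs a small error.** For each sequence draw $e'$ uniformly from $[-\sqrt\sigma,\sqrt\sigma]$, and note that $\sqrt\sigma\le2^{-5B}$. Replace the output on each prefix of length greater than $L$ by
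$$w(x)\cos2\pi(\langle\mathbf s,\theta\rangle+e').\tag{10}$$
Except with probability $O(2^{-B})$, the sequence is regular and $|g(u_I)|\ge2^{-B}$. Both the true output and (10) are then within relative error $O(2^{-4B})$ of $w(x)g(u_I)$.

The variable $\ln|w(x)g(u_I)|$ is $\ln|x_{1,2}|$ plus an independent term. The density of $\ln|x_{1,2}|$ is bounded and unimodal, and the logarithms of the rounding thresholds are $\Omega(2^{-B})$ apart. So a threshold lies within this error with probability $O(2^{-3B})$.

Over polynomially many sequences and all their prefixes, the replacement changes a rounded label with negligible probability. Outputs on shorter prefixes do not depend on $\mathbf s$. The data can therefore be simulated from pairs $(\theta,\ \langle\mathbf s,\theta\rangle+e'\bmod1)$.

**These pairs are pseudorandom.** We use four hybrids. All values are taken modulo $1$.

1. Draw a uniform matrix $\mathbf Z\in\mathbb Z_Q^{\kappa\times\ell}$ once, and replace each $\theta$ by $\mathbf Z^\top\mathbf a/Q+\mathbf e$, with fresh uniform $\mathbf a$ and fresh $\mathbf e\sim\mathcal N(0,\sigma^2I)$. This change is undetectable by LWE, applied to the columns of $\mathbf Z$ one at a time. The second component becomes $\langle\mathbf a,\mathbf Z\mathbf s\rangle/Q+\langle\mathbf s,\mathbf e\rangle+e'$.

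2. Replace $\langle\mathbf s,\mathbf e\rangle$ by an independent $e_0\sim\mathcal N(0,\sigma^2)$. Because of the uniform term $e'$, the total variation distance per sample is at most $\mathbb E|\langle\mathbf s,\mathbf e\rangle-e_0|/(2\sqrt\sigma)\le\sqrt{(\ell+1)\sigma}$.

3. Replace $\mathbf Z\mathbf s$ by an independent uniform $\mathbf z_0$. Since $Q$ is odd, the maps $\mathbf s\mapsto\mathbf Z\mathbf s$ form a universal hash family on $\{\pm1\}^\ell$. The leftover hash lemma [15] bounds the distance by $\sqrt{Q^\kappa2^{-\ell}}\le2^{-\kappa}$.

4. Apart from the independent term $e'$, the pair now consists of LWE samples for $\ell+1$ independent secrets. By LWE it is indistinguishable from a uniform pair.

Given a source of pairs, simulate a training set and one test sequence, and check the learner's prediction against the sign of (10). If the pairs are uniform, this sign is a fair coin independent of everything the learner sees. A non-negligible advantage on the true data would therefore contradict pseudorandomness. ∎
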